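\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[Exact convergence rate of RLMC]{The exact convergence rate of randomized midpoint Langevin Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strongly convex potential $U$, Li, Shen and Su showed that randomized midpoint Langevin Monte Carlo (RLMC) with decreasing steps $\gamma_n$ approaches its target $\pi$ at rate $\gamma_n^{1/2}$ against smooth test functions. We find the exact rate, and the leading term of the error, in the chi-square distance. We assume only that $U$ has a bounded continuous Hessian and that $\pi$ satisfies a Poincar\'e inequality. The rate is $\gamma_n$ when the two stages of a step use independent noise, as in their paper. It is $\gamma_n^2$ when the stages share one Brownian path, as in the original algorithm. In the latter case the invariant density for a constant step $\eta$ is proportional to $\exp(-U-\eta^2|\nabla^2U|^2/12)$ up to $o(\eta^2)$. We also prove exponential ergodicity at essentially the rate of the diffusion.
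\end{abstract}

\maketitle

\section{Introduction}

We wish to sample from a probability density $\pi\propto e^{-U}$ on $\R^d$ using evaluations of $\nabla U$. Since $\pi$ is invariant for the Langevin diffusion
\begin{equation}\label{ld}
\dif X_t=-\nabla U(X_t)\,\dif t+\sqrt2\,\dif B_t,
\end{equation}
one may run a discretization of \eqref{ld} for a long time. Freezing the drift at the start of each step gives the Unadjusted Langevin Algorithm (ULA). The randomized midpoint method of Shen and Lee \cite{SL} evaluates the drift at a random time inside the step instead. For \eqref{ld}, a step of size $h$ takes $x$ to $x^+$, where
\begin{equation}\label{rlmc}
x'=x-uh\nabla U(x)+\sqrt{2uh}\,\xi',\qquad x^+=x-h\nabla U(x')+\sqrt{2h}\,\xi .
\end{equation}
Two versions of this algorithm, called RLMC, occur in the literature. Let $u\sim{\rm Unif}[0,1]$ and $\xi',\xi''\sim N(0,I)$ be independent. We label the versions by an integer $p$, which will turn out to be their order:
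\[
p=1:\quad \xi=\xi'';\qquad\qquad p=2:\quad \xi=\sqrt u\,\xi'+\sqrt{1-u}\,\xi''.
\]
The usual version is $p=2$, in which both stages follow one Brownian path. The version $p=1$ is the one analysed by Li, Shen and Su \cite{LSS}; see the transition density (1.3) there. In both cases $Q_h$ denotes the Markov kernel of \eqref{rlmc}.

For strongly convex $U$ with Lipschitz gradient, He et al.\ \cite{HBE} studied the ergodicity and bias of RLMC. Li, Shen and Su proved exponential ergodicity, with an unspecified exponent \cite[Theorem 2.3]{LSS}. For decreasing steps $\gamma_n$ they bounded the error by $C\gamma_n^{1/2}$ for test functions with two bounded derivatives \cite[Theorem 2.6]{LSS}. For $p=2$ and a constant step, bounds of first order are known: see Yu et al.\ \cite{YKD} for the Wasserstein distance, Altschuler and Chewi \cite{AC} for the square root of the relative entropy, and Wang and Yang \cite{WY} for nonconvex potentials with a log-Sobolev inequality. Pedrotti and Whalley \cite{PW} showed that ULA is already of first order. Without further smoothness, order $3/2$ was reached by Srinivasan and Nagaraj \cite{SN} for the Poisson midpoint method of \cite{KN}, and by Chen et al.\ \cite{CCLZ} for Heun's method, where it is optimal. For RLMC itself, \cite[Table 1]{CCLZ} places the cost of accuracy $\varepsilon$, in fixed dimension, between $\varepsilon^{-1/3}$ and $\varepsilon^{-1}$.

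In this paper we show that the error of RLMC is $O(\gamma_n^p)$ in the chi-square distance, with no logarithm and no convexity (Theorem \ref{T2}). We then compute the limit of the error divided by $\gamma_n^p$ (Theorem \ref{T3}). For $p=1$ this limit is never zero, and for $p=2$ it is zero only if $|\nabla^2U|$ is constant. Thus, for suitable steps $\gamma_n\asymp1/n$, the bound $n^{-1/2}$ of \cite{LSS} is replaced by the exact rates $n^{-1}$ and $n^{-2}$, and the usual RLMC reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ steps. When the steps decrease slowly, its leading error can even be removed with two more gradient evaluations (Corollary \ref{C2}).

Several ingredients come from earlier work. Expansions of the bias for smooth coefficients go back to Talay and Tubaro \cite{TT}. As in \cite{LSS}, we telescope along decreasing steps in the manner of Pag\`es and Panloup \cite{PP}. The use of a Poisson equation follows \cite{MST}, and cancellation in the local error at stationarity is the theme of \cite{PW,CCLZ}. Xin and Zhang \cite{XZ} control a second-order residual by Bochner's identity, as we do. That a centred perturbation of Gaussian noise acts only at second order underlies \cite{KN,SN}. The main additional ingredient here is the identity \eqref{sym}. It writes the term that would normally require a third derivative of $U$ as a gradient, so that the derivative can be moved to the test function.

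Section \ref{S2} contains the statements. Section \ref{S3} treats ergodicity and Section \ref{S4} the convergence rates.

\medskip
\textbf{Notations.} For matrices, $M:N={\rm tr}(M^{\top}N)$ and $|M|^2=M:M$. The density of $N(0,2tI)$ is $\varphi_t$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$, also for vector and matrix fields, and $L^2_0$ for the functions of mean zero. For probability measures $\mu,\nu$ let
\[
\dif_\pi(\mu,\nu)=\sup\{\mu(g)-\nu(g):\ g\text{ bounded and measurable},\ \|g\|\le1\}.
\]
Then $\dif_\pi(\mu,\pi)^2=\|\dif\mu/\dif\pi-1\|^2$ is the chi-square divergence, which dominates the relative entropy. The weighted total variation distance $\dif_{{\rm TV},V}$, defined by the test functions $|g|\le1+V$, is at most $\|1+V\|\,\dif_\pi$. The quadratic Wasserstein distance is $\W_2$. Limits and $o(\cdot)$ terms always refer to a fixed potential.

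\section{Main results}\label{S2}

\begin{assumption}\label{A1}
(i) $U\in C^2(\R^d)$ and $-LI\preceq\nabla^2U\preceq LI$.

(ii) For some $\lambda\in(0,L]$, we have $\lambda\|g-\pi(g)\|^2\le\|\nabla g\|^2$ for all $g\in C_c^\infty(\R^d)$.
\end{assumption}

\begin{remark}
Condition (ii) holds with $\lambda=m$ if $\nabla^2U\succeq mI$, which is the setting of \cite{LSS}. It holds with some $\lambda$ whenever $U$ is a bounded perturbation of a convex function, and it implies that polynomials belong to $L^2(\pi)$; see \cite[Chapter 4]{BGL}. Together with the inequality $\W_2(\mu,\pi)\le2\sup\{\mu(g)-\pi(g):\|\nabla g\|\le1\}$ of \cite[Theorem 1]{Pe}, it gives
\begin{equation}\label{w2}
\W_2(\mu,\pi)\le2\lambda^{-1/2}\,\dif_\pi(\mu,\pi).
\end{equation}
\end{remark}

Assumption \ref{A1} is in force throughout, and $p\in\{1,2\}$. Given $\delta\in(0,1/2)$, put
\[
\kappa=L/\lambda,\qquad \rho=(1-\delta)\lambda,\qquad h_\delta=\frac{c_\delta}{\kappa Ld}.
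\]
Here $c_\delta>0$ is sufficiently small and, like $C_\delta$ below, depends only on $\delta$. By $c_0$ we denote a sufficiently small numerical constant, and we take $c_\delta\le\min(c_0,\delta/2)$.

\begin{theorem}\label{T1}
For $0<\eta\le h_\delta$, the kernel $Q_\eta$ has a unique invariant probability measure $\pi_\eta$. If $\dif_\pi(\nu,\pi)<\infty$, then
\[
\dif_\pi(\nu Q_\eta^n,\pi_\eta)\le e^{-\rho\eta n}\,\dif_\pi(\nu,\pi_\eta)<\infty,\qquad n\ge0.
\]
This applies in particular to $\nu=Q_\eta(x,\cdot)$, for every $x\in\R^d$.
\end{theorem}

\begin{remark}\label{Rg}
Compared with \cite[Theorem 2.3]{LSS}, the range of $\eta$ is smaller, but convexity is not needed and the exponent is explicit. It is optimal up to the factor $1-\delta$: for $U=\lambda|x|^2/2$, one step multiplies the mean by $1-\lambda\eta+\lambda^2\eta^2/2\ge e^{-\lambda\eta}$.
\end{remark}

Now let $(\gamma_n)_{n\ge1}$ be positive and non-increasing. Given an initial law $\mu_0$, set
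\[
\mu_n=\mu_0Q_{\gamma_1}\cdots Q_{\gamma_n},\qquad t_n=\gamma_1+\dots+\gamma_n,\qquad
\varpi_n=\frac1{\gamma_{n+1}}\log\frac{\gamma_n}{\gamma_{n+1}} .
\]

\begin{theorem}\label{T2}
Suppose that $\gamma_1\le h_\delta$ and that $p\varpi_n\le(1-2\delta)\lambda$ for all $n$. Then
\begin{equation}\label{main}
\dif_\pi(\mu_n,\pi)\le e^{-\rho t_n}\,\dif_\pi(\mu_0,\pi)+C_\delta\sqrt\kappa\,\big(\sqrt d\,L\gamma_n\big)^p,\qquad n\ge1 .
\end{equation}
In particular, $\dif_\pi(\pi_\eta,\pi)\le C_\delta\sqrt\kappa\,(\sqrt d\,L\eta)^p$ for $\eta\le h_\delta$.
\end{theorem}

To describe the leading term, let $\A=-\Delta+\nabla U\cdot\nabla$, viewed as a self-adjoint operator on $L^2(\pi)$. Its spectrum on $L^2_0$ lies in $[\lambda,\infty)$. Define $\psi_1,\psi_2\in L^2_0$ by
\[
\langle\psi_1,\A g\rangle=\pi(\nabla^2U:\nabla^2g)\quad(g\in C_c^\infty),\qquad
\psi_2=-\frac1{12}\Big(|\nabla^2U|^2-\pi\big(|\nabla^2U|^2\big)\Big).
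\]
The existence and uniqueness of $\psi_1$ follow from \eqref{boch} below.

\begin{assumption}\label{A2}
The steps satisfy $\gamma_n\to0$ and $p\limsup_n\varpi_n<\lambda$.
\end{assumption}

This forces $t_n\to\infty$, because $\log(\gamma_1/\gamma_n)=\sum_{k<n}\varpi_k\gamma_{k+1}$. For $\gamma_n=\gamma_1n^{-a}$ with $0<a<1$ we have $\varpi_n\to0$. For $\gamma_n=a/(n+n_0)$ we have $\varpi_n\to1/a$. The parameter $\omega$ of \cite{LSS} equals $\frac12\limsup\varpi_n$. Hence, for $p=1$ and $\lambda=m$, Assumption \ref{A2} is exactly the hypothesis $\omega<m/2$ made there.

\begin{theorem}\label{T3}
(i) Let Assumption \ref{A2} hold and let $\mu_0$ be a point mass. Suppose either that $\gamma_1\le c_0/(Ld)$ or that $U$ is strongly convex. Then $\dif_\pi(\mu_n,\pi)=O(\gamma_n^p)$ as $n\to\infty$. If moreover $\varpi_n\to\varpi$, then
\begin{equation}\label{limit}
\frac1{\gamma_n^p}\Big(\frac{\dif\mu_n}{\dif\pi}-1\Big)\longrightarrow\A(\A-p\varpi)^{-1}\psi_p\qquad\text{in }L^2(\pi).
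\end{equation}

(ii) As $\eta\to0$, we have $\eta^{-p}(\dif\pi_\eta/\dif\pi-1)\to\psi_p$ in $L^2(\pi)$.
\end{theorem}

\begin{remark}[Sharpness]
(a) If $\psi_p\ne0$, the limit in \eqref{limit} is nonzero. Then $\gamma_n^{-p}(\mu_n(g)-\pi(g))$ has a nonzero limit for some $g\in C_c^\infty$. So the rate $\gamma_n^p$ is also exact in total variation, in $\W_2$, and for smooth test functions. Clearly $\psi_2\neq0$ unless $|\nabla^2U|$ is constant. We always have $\psi_1\ne0$, since along cutoffs $g$ of $|x|^2/2$ the quantity $\pi(\nabla^2U:\nabla^2g)$ tends to $\pi(\Delta U)=\|\nabla U\|^2>0$.

(b) The threshold $\lambda$ in Assumption \ref{A2} cannot be raised. In the example of Remark \ref{Rg}, started at $x\neq0$, the mean of $\mu_n$ has norm at least $|x|e^{-\lambda t_n}$. This is not $O(\gamma_n^p)$ if $\varpi_n\to\varpi>\lambda/p$.

(c) The factor $d^{p/2}$ in Theorem \ref{T2} is optimal, by Theorem \ref{T3}(ii). For $U=|x|^2/2$ we have $\psi_1=(|x|^2-d)/2$, whose norm is $\sqrt{d/2}$. For $p=2$ take
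\[
U(x)=\frac{|x|^2}2+\frac{\epsilon^2}4\sin x_1\sum_{i=2}^d\cos\frac{x_i}\epsilon .
\]
For small $\epsilon$ we have $\frac12I\preceq\nabla^2U\preceq\frac32I$. As $\epsilon\to0$, the measure $\pi$ tends to $N(0,I)$, and the conditional mean of $|\nabla^2U|^2$ given $x_1$ tends to $d+\frac{d-1}{32}\sin^2x_1$. Hence $\|\psi_2\|\ge c(d-1)$ for small $\epsilon$, with a numerical $c>0$.

(d) We do not claim that $h_\delta$ or the power of $\kappa$ is optimal. For $p=2$ and a constant step, \eqref{main} gives accuracy $\varepsilon$ after $O\big((\kappa^2d+\kappa^{5/4}\sqrt{d/\varepsilon})\log(2+\dif_\pi(\mu_0,\pi)/\varepsilon)\big)$ steps. The gain over earlier bounds for RLMC concerns small $\varepsilon$, not large $d$ at fixed $\varepsilon$.
\end{remark}

The next statement has the form of \cite[Theorem 2.6]{LSS}. Note that $\W_2$ dominates the distance used there, once its test functions are normalized to have derivatives bounded by one.

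\begin{corollary}\label{C1}
Let $\nabla^2U\succeq mI$ with $m>0$, and let Assumption \ref{A2} hold with $\lambda=m$. Start both RLMC and \eqref{ld} at $x$. There is a constant $C'$, independent of $x$ and $n\ge1$, such that
\[
\W_2(\mu_n,\pi)+\W_2\big(\mu_n,{\rm Law}(X_{t_n})\big)\le C'(1+|x|)\,\gamma_n^p .
\]
\end{corollary}

Since $\psi_2$ is a local expression in $U$, it can be cancelled at the end of the run, in the spirit of postprocessed integrators \cite{Vi}.

\begin{corollary}\label{C2}
In Theorem \ref{T3}(i), let $p=2$ and $\varpi_n\to0$. Draw $Y\sim\mu_n$ and an independent $\upsilon$, uniform on $\{-1,1\}^d$. For large $n$, accept $Y$ with probability
\[
1-\frac{dL^2\gamma_n^2}{12}+\frac{\gamma_n}{24}\big|\nabla U(Y+\sqrt{2\gamma_n}\,\upsilon)-\nabla U(Y)\big|^2\in[0,1].
\]
Then the law $\hat\mu_n$ of $Y$ given acceptance satisfies $\dif_\pi(\hat\mu_n,\pi)=o(\gamma_n^2)$.
\end{corollary}

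\section{Exponential ergodicity of RLMC}\label{S3}

We show that one step of RLMC contracts differences of densities in $L^2(\pi)$. Subsection \ref{S31} fixes the setting, states two lemmas and deduces Theorem \ref{T1}. The lemmas are proved in Subsection \ref{S32}.

\subsection{Proof of Theorem \ref{T1}}\label{S31}

After multiplying space by $\sqrt L$ and time by $L$, we may assume for the rest of the paper that $L=1$, so that $\lambda=1/\kappa$. The letter $h$ always denotes a step with $h\le c_0/d$, and $C$ denotes numerical constants. Put $b=-\nabla U$ and $H=\nabla^2U$.

Multiplication by $\sqrt\pi$ transforms $\A$ into $-\Delta+\frac14|b|^2-\frac12\Delta U$. This potential is continuous and bounded below, so the operator is essentially self-adjoint on $C_c^\infty$ \cite[Theorem X.28]{RS}. Hence $C_c^2$, and by mollification $C_c^\infty$, is a core for $\A$. On the domain of $\A$ we have $\|\nabla g\|^2=\langle g,\A g\rangle$. For $P_t=e^{-t\A}$, the spectral theorem gives
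\begin{equation}\label{grad}
\|\nabla P_tg\|\le\min\big(\|\nabla g\|,\ t^{-1/2}\|g\|\big).
\end{equation}

Let $B$ be a Brownian motion. Let $B'$ be an independent copy of $B$ if $p=1$, and let $B'=B$ if $p=2$. Define
\[
Z_t=x+tb(x)+\sqrt2B_t,\qquad D_s=b\big(x+sb(x)+\sqrt2B'_s\big)-b(x).
\]
Under $\PP_x$ the point $x$ is fixed. Under $\PP_\pi$ it has law $\pi$ and is independent of $(B,B')$. The corresponding $L^q$ norms are $\|\cdot\|_{q,x}$ and $\|\cdot\|_q$. With this notation,
\begin{equation}\label{Q}
Q_hg(x)=\frac1h\int_0^h\E_x\,g(Z_h+hD_s)\,\dif s .
\end{equation}
Integrating the inequality $\pi(x+v)\ge\pi(x)e^{b(x)\cdot v-|v|^2/2}$ gives
\begin{equation}\label{subg}
\pi(e^{b\cdot v})\le e^{|v|^2/2},\qquad v\in\R^d.
\end{equation}
Since $|D_s|\le s|b(x)|+\sqrt2|B'_s|$, it follows that for $2\le q<\infty$ and $s\le h$,
\begin{equation}\label{mom}
\|b(x)\|_q\le C_q\sqrt d,\quad \|D_s\|_{q,x}\le C_q\sqrt{sd\,(1+s|b(x)|^2)},\quad\|D_s\|_q\le C_q\sqrt{sd}.
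\end{equation}

\begin{lemma}\label{Ldom}
Let $s,t\in(0,h]$, with $s\le t$ if $p=2$. Let $\theta\in[0,1]$ and $Z=Z_t+\theta tD_s$. For every measurable $g$, every random variable $W=W(x,B,B')$ and every $x$,
\begin{equation}\label{dom}
\pi(x)\big(\E_x|Wg(Z)|\big)^2\le Ce^{-t|b(x)|^2/8}\,\|W\|_{8,x}^2\;\big(\varphi_t*(g^2\pi)\big)(x).
\end{equation}
Consequently:

(i) if $\|W\|_{8,x}\le a(1+t|b(x)|^2)$ for all $x$, the operator $g\mapsto\E_x[Wg(Z)]$ has norm at most $Ca$ on $L^2(\pi)$;

(ii) $\E_\pi|Wg(Z)|\le C\|W\|_8\|g\|$.
\end{lemma}

By taking norms, the lemma also applies to vector or matrix valued $W$ and $g$. Part (i) shows that $Q_h$ is bounded on $L^2(\pi)$. Its adjoint $Q_h^*$ preserves $L^2_0$, since $Q_h1=1$.

\begin{lemma}\label{Lcon}
For $h\le h_\delta$ and $f,\tilde f\in L^2_0$,
\[
\|Q_h^*f+(Q_h^*-P_h)\tilde f\|^2\le e^{-2\rho h}\big(\|f\|^2+C_\delta\,dh^2\|\tilde f\|^2\big).
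\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T1}]
Put
\[
r_h=Q_h^*1-1\in L^2_0 .
\]
If $\dif\nu/\dif\pi=1+f$ with $f\in L^2_0$, then $\nu Q_\eta$ has density $1+Q_\eta^*f+r_\eta$. By Lemma \ref{Lcon} with $\tilde f=0$, the map $f\mapsto Q_\eta^*f+r_\eta$ is a contraction of $L^2_0$ with ratio $e^{-\rho\eta}$. If $f_\eta$ is its fixed point, then $1+f_\eta$ is a limit of probability densities. It therefore defines an invariant probability measure $\pi_\eta$, and the stated inequality holds.

Taking $W=1$ in \eqref{dom} gives
\begin{equation}\label{point}
|Q_hg(x)|\le C\pi(x)^{-1/2}\varphi_h(0)^{1/2}\|g\| ,
\end{equation}
so $\dif_\pi(Q_\eta(x,\cdot),\pi)<\infty$. Hence $Q_\eta^n(x,\cdot)\to\pi_\eta$ in total variation for every $x$, which proves uniqueness.
\end{proof}

\subsection{Proofs of Lemmas}\label{S32}

\begin{proof}[Proof of Lemma \ref{Ldom}]
Fix $x$. Write $b=b(x)$, $\zeta=\sqrt2B_t$, $z=Z-x=\zeta+t(b+\theta D_s)$ and $\Lambda=\varphi_t(z)/\varphi_t(\zeta)$. By the Cauchy--Schwarz inequality, the left side of \eqref{dom} is at most
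\begin{equation}\label{cs}
\E_x\big[\Lambda\,(g^2\pi)(x+z)\big]\cdot\E_x\big[W^2\Lambda^{-1}e^{U(Z)-U(x)}\big].
\end{equation}
Condition on $B'$ if $p=1$, and on $B_s-\frac stB_t$ if $p=2$. These are independent of $\zeta$. The Jacobian matrix of $\zeta\mapsto z$ is then $I$, respectively $I-\theta sH(Z_s)$. So this map is a diffeomorphism of $\R^d$ with determinant at least $(1-h)^d\ge\frac12$. By a change of variables, the first factor of \eqref{cs} is at most $2(\varphi_t*(g^2\pi))(x)$.

Let $\Xi=ht|b|^2+h|\zeta|^2/t+|B'_s|^2$. Since $|D_s|\le h|b|+\sqrt2|B_s'|$, each of $|z|^2$, $|D_s||\zeta|$, $t|b||D_s|$ and $t|D_s|^2$ is at most $C\Xi$. From $U(Z)-U(x)\le-b\cdot z+|z|^2/2$ and $-\log\Lambda=(|z|^2-|\zeta|^2)/(4t)$ we obtain
\begin{equation}\label{exps}
U(Z)-U(x)\le-t|b|^2-b\cdot\zeta+C\Xi,\qquad-\log\Lambda\le\tfrac t4|b|^2+\tfrac12b\cdot\zeta+C\Xi .
\end{equation}
Because $hd\le c_0$, we have $\E_xe^{k\Xi}\le2e^{kht|b|^2}$ for all $k\ge0$ up to any prescribed numerical bound, once $c_0$ is small. Also $\|e^{-b\cdot\zeta/2}\|_{2,x}=e^{t|b|^2/2}$. H\"older's inequality with exponents $4,2,4$ now bounds the second factor of \eqref{cs} by $C\|W\|_{8,x}^2e^{-(1/4-Ch)t|b|^2}$. This proves \eqref{dom}.

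Finally, $\int\varphi_t*(g^2\pi)\,\dif x=\|g\|^2$. So (i) follows by integrating \eqref{dom}. For (ii), take square roots in \eqref{dom}, multiply by $\pi(x)^{1/2}$, integrate, and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcon}]
Let $\bar D_s=b(Z_s)-b(x)$, which satisfies the same bounds \eqref{mom} as $D_s$. Put $E_sg=\E_xg(Z_s)$ and $V_sG=\E_x[\bar D_s\cdot G(Z_s)]$. For $g\in C_c^\infty$, It\^o's formula gives
\[
\partial_sE_sg=-E_s\A g-V_s\nabla g .
\]
The operators $E_s$ and $V_s$ are uniformly bounded on $L^2(\pi)$ by Lemma \ref{Ldom}(i). They are strongly continuous in $s$, by dominated convergence on $C_c$. The identity therefore extends to the domain of $\A$, and we may integrate the derivative of $s\mapsto E_sP_{h-s}g$. Adding $Q_hg-E_hg$, computed from \eqref{Q}, we get for $g\in C_c^\infty$
\begin{equation}\label{duh}
\begin{split}
(Q_h-P_h)g={}&-\int_0^h\E_x\big[\bar D_s\cdot\nabla P_{h-s}g(Z_s)\big]\dif s\\
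&+\int_0^h\!\!\int_0^1\E_x\big[D_s\cdot\nabla g(Z_h+\theta hD_s)\big]\dif\theta\,\dif s .
\end{split}
\end{equation}
The increment $B_h-B_s$ is independent of $(B_s,D_s)$. Gaussian integration by parts in this increment gives
\begin{equation}\label{sigma}
\E_x\big[D_s\cdot\nabla g(Z_h+\theta hD_s)\big]=\E_x\big[(D_s\cdot\sigma_s)\,g(Z_h+\theta hD_s)\big],\quad\sigma_s=\frac{B_h-B_s}{\sqrt2\,(h-s)},
\end{equation}
and $\|D_s\cdot\sigma_s\|_{q,x}\le C_q(h-s)^{-1/2}\|D_s\|_{q,x}$. We apply Lemma \ref{Ldom}(i), \eqref{grad} and \eqref{mom} to \eqref{duh}, once with \eqref{sigma} and once without. This yields
\begin{equation}\label{first}
\|(Q_h-P_h)g\|\le C\sqrt d\,h\|g\|,\qquad\|(Q_h-P_h)g\|\le C\sqrt d\,h^{3/2}\|\nabla g\|.
\end{equation}
By density, these bounds hold on $L^2(\pi)$ and on the domain of $\A$, respectively. Use the first on the spectral part of $g$ where $\A>1/h$, and the second on the rest. Since $\min(a,1)\le2(1-e^{-2a})$ for $a\ge0$, we find
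\[
\|(Q_h-P_h)g\|\le\beta\big(\|g\|^2-\|P_hg\|^2\big)^{1/2},\qquad\beta=C\sqrt d\,h .
\]

Now take $g\in L^2_0$ with $\|g\|=1$, and put $\epsilon=(1-\|P_hg\|^2)^{1/2}$. For $h\le h_\delta$ we have $\epsilon^2\ge1-e^{-2\lambda h}\ge(2-\delta)\lambda h$. Hence $\beta\le\delta\epsilon/12$ if $c_\delta$ is small, and
\[
\|Q_hg\|^2\le1-\epsilon^2+3\beta\epsilon\le1-(1-\delta/4)\epsilon^2 .
\]
The function $F=Q_h^*f+(Q_h^*-P_h)\tilde f$ belongs to $L^2_0$, and
\[
\langle F,g\rangle^2\le\big(\|f\|\|Q_hg\|+\beta\epsilon\|\tilde f\|\big)^2\le\Big(\|Q_hg\|^2+\frac\delta4\epsilon^2\Big)\Big(\|f\|^2+\frac{4\beta^2}\delta\|\tilde f\|^2\Big).
\]
The first factor on the right is at most $1-(1-\delta/2)\epsilon^2\le1-2\rho h\le e^{-2\rho h}$. Taking the supremum over $g$ finishes the proof.
\end{proof}

\section{Convergence of decreasing step-size RLMC}\label{S4}

The error of RLMC is generated by the functions $r_h=Q_h^*1-1$, which measure how far one step moves $\pi$. Subsection \ref{S41} states what we need to know about them. Subsection \ref{S42} sums their contributions, and Subsection \ref{S43} proves the lemmas.

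\subsection{Preliminaries}\label{S41}

For $g\in C_c^\infty$, integration by parts gives Bochner's identity $\|\A g\|^2=\|\nabla^2g\|^2+\pi(\nabla g\cdot H\nabla g)$. The Poincar\'e inequality gives $\|\nabla g\|\le\sqrt\kappa\|\A g\|$. Therefore
\begin{equation}\label{boch}
[g]:=\|\A g\|+\|\nabla g\|+\|\nabla^2g\|\le C\sqrt\kappa\,\|\A g\| .
\end{equation}
Since $C_c^\infty$ is a core, $\A C_c^\infty$ is dense in $L^2_0$. Let $w_h=\A^{-1}r_h\in L^2_0$ and $w_0=0$. The next lemma is the central estimate.

\begin{lemma}\label{Ldef}
For $0\le h'<h\le c_0/d$,
\[
\|r_h\|\le Cd^{p/2}h^p,\qquad\|w_h-w_{h'}\|\le C\sqrt\kappa\,d^{p/2}\big(h^{p+1}-h'^{\,p+1}\big).
\]
Moreover, $h^{-p}r_h\to0$ and $h^{-p-1}w_h\to\psi_p$ in $L^2(\pi)$ as $h\to0$.
\end{lemma}

\begin{lemma}\label{Lfin}
Under the hypotheses of Theorem \ref{T3}(i), $\dif_\pi(\mu_n,\pi)<\infty$ for all large $n$.
\end{lemma}

\subsection{Proofs of Theorems \ref{T2} and \ref{T3} and of the corollaries}\label{S42}

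\begin{proof}[Proof of Theorem \ref{T2}]
We may assume that $\dif_\pi(\mu_0,\pi)<\infty$. The functions $e_n=\dif\mu_n/\dif\pi-1$ satisfy $e_n=Q_{\gamma_n}^*e_{n-1}+r_{\gamma_n}$. Thus
\begin{equation}\label{split}
e_n=Q_{\gamma_n}^*\cdots Q_{\gamma_1}^*e_0+\tilde e_n+\hat e_n,
\end{equation}
where $\tilde e_0=\hat e_0=0$ and
\[
\tilde e_n=P_{\gamma_n}\tilde e_{n-1}+r_{\gamma_n},\qquad\hat e_n=Q_{\gamma_n}^*\hat e_{n-1}+(Q_{\gamma_n}^*-P_{\gamma_n})\tilde e_{n-1}.
\]
By Lemma \ref{Lcon}, the first term of \eqref{split} has norm at most $e^{-\rho t_n}\|e_0\|$.

Put $A=\sqrt\kappa\,d^{p/2}$, $\tau_k=t_n-t_k$ and $y_k=w_{\gamma_k}/\gamma_k$. The hypotheses on the steps give
\begin{equation}\label{steps}
\gamma_k\le2\gamma_{k+1},\qquad\gamma_k^p\le\gamma_n^p\,e^{(1-2\delta)\lambda\tau_k}\quad(k\le n),\qquad\sum_{k\le n}\gamma_ke^{-\delta\lambda\tau_k}\le\frac2{\delta\lambda},
\end{equation}
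the last by comparison with an integral. Since $r_{\gamma_k}=\gamma_k\A y_k$, we can write
\begin{equation}\label{tilde}
\tilde e_n=r_{\gamma_n}+\phi_n(\A)y_n+\sum_{k<n}\gamma_k\A P_{\tau_k}(y_k-y_n),\qquad\phi_n(a)=\sum_{k<n}\gamma_k\,ae^{-a\tau_k}.
\end{equation}
From $\gamma_k\le2(\tau_k-\tau_{k+1})$ we get $0\le\phi_n(a)\le2\int_0^\infty ae^{-a\tau}\dif\tau=2$ for $a>0$. By Lemma \ref{Ldef}, the first two terms of \eqref{tilde} therefore have norm at most $CA\gamma_n^p$. The same lemma and \eqref{steps} give
\begin{align*}
\|y_k-y_n\|&\le\frac{\|w_{\gamma_k}-w_{\gamma_n}\|}{\gamma_k}+\frac{\gamma_k-\gamma_n}{\gamma_k\gamma_n}\|w_{\gamma_n}\|\\
&\le CA(\gamma_k^p-\gamma_n^p)\le CA\gamma_n^p\,\lambda\tau_k\,e^{(1-2\delta)\lambda\tau_k}.
\end{align*}
The operator $\A P_\tau$ has norm at most $\sup_{a\ge\lambda}ae^{-a\tau}\le(\delta\tau)^{-1}e^{-\rho\tau}$. Hence
\begin{equation}\label{term}
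\|\A P_{\tau_k}(y_k-y_n)\|\le C_\delta A\gamma_n^p\,\lambda e^{-\delta\lambda\tau_k}.
\end{equation}
Summing by means of \eqref{steps}, we obtain $\|\tilde e_n\|\le C_\delta A\gamma_n^p$. Lemma \ref{Lcon} and \eqref{steps} now yield
\begin{equation}\label{hat}
\|\hat e_n\|^2\le C_\delta\,d\sum_{k\le n}e^{-2\rho\tau_k}\gamma_k^2\|\tilde e_{k-1}\|^2\le C_\delta A^2\gamma_n^{2p}\cdot d\sum_{k\le n}\gamma_k^2e^{-\delta\lambda\tau_k}.
\end{equation}
The last factor is at most $2d\gamma_1/(\delta\lambda)\le1$. This proves \eqref{main}. For the final assertion take $\gamma_n\equiv\eta$ and $\mu_0=\pi$, and let $n\to\infty$ using Theorem \ref{T1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Choose $\delta$ with $p\limsup\varpi_n<(1-2\delta)\lambda$. By Lemma \ref{Lfin}, after discarding finitely many steps we may assume that Theorem \ref{T2} applies with $\dif_\pi(\mu_0,\pi)<\infty$. By \eqref{steps}, $e^{-\rho t_n}=o(\gamma_n^p)$. This gives the $O(\gamma_n^p)$ bound.

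Suppose now that $\varpi_n\to\varpi$. The last sum in \eqref{hat} tends to zero, because $\gamma_k\to0$ and $t_n\to\infty$. Also $\|r_{\gamma_n}\|=o(\gamma_n^p)$. So only the last two terms of \eqref{tilde} contribute to the limit.

Fix $T>1$. Uniformly over the $k$ with $\tau_k\le T$, as $n\to\infty$, we have $\gamma_k=\tau_{k-1}-\tau_k\to0$ and $\log(\gamma_k/\gamma_n)-\varpi\tau_k\to0$. By Lemma \ref{Ldef}, $\|\gamma_n^{-p}y_k-e^{p\varpi\tau_k}\psi_p\|\to0$ uniformly over the same $k$. The Riemann sums $\phi_n(a)$ tend to $1$ for every $a>0$ and are bounded by $2$. Hence $\gamma_n^{-p}\phi_n(\A)y_n\to\psi_p$.

Divide the last term of \eqref{tilde} by $\gamma_n^p$. The part with $1/T\le\tau_k\le T$ converges to $\int_{1/T}^T(e^{p\varpi\tau}-1)\A P_\tau\psi_p\,\dif\tau$. By \eqref{term}, the other indices contribute at most $C_\delta A(T^{-1}+e^{-\delta\lambda T})$. Letting $T\to\infty$, we conclude that
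\[
\gamma_n^{-p}e_n\longrightarrow\psi_p+\int_0^\infty(e^{p\varpi\tau}-1)\A P_\tau\psi_p\,\dif\tau=\A(\A-p\varpi)^{-1}\psi_p .
\]

(ii) Take $\gamma_n\equiv\eta$ and $\mu_0=\pi$, and let $n\to\infty$ in \eqref{split}, \eqref{tilde} and \eqref{hat}. With $\phi(a)=a/(e^a-1)$, this gives
\[
\Big\|\frac{\dif\pi_\eta}{\dif\pi}-1-r_\eta-\phi(\eta\A)\frac{w_\eta}\eta\Big\|\le C_\delta A\eta^p\sqrt{\kappa d\eta}.
\]
The operators $\phi(\eta\A)$ are contractions and converge strongly to the identity. The claim follows from Lemma \ref{Ldef}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Choose $\delta$ and $n_0$ such that the steps after $n_0$ satisfy the hypotheses of Theorem \ref{T2}. Since $b$ is Lipschitz, $\W_2(\mu_n,\pi)\le C'(1+|x|)$ for $n\le n_0$. For $n>n_0$ let $\mu_n'=\pi Q_{\gamma_{n_0+1}}\cdots Q_{\gamma_n}$. By \eqref{main} and \eqref{w2}, $\W_2(\mu_n',\pi)\le C'\gamma_n^p$.

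If two copies of \eqref{rlmc} use the same randomness, their difference is multiplied by $I-hH_2(I-uhH_1)$, where $mI\preceq H_1,H_2\preceq I$. For $h\le h_\delta$ this matrix has norm at most $1-mh+h^2\le e^{-\rho h}$. Hence $\W_2(\mu_n,\mu_n')\le C'(1+|x|)e^{-\rho t_n}$. The same coupling for \eqref{ld} gives $\W_2({\rm Law}(X_t),\pi)\le C'(1+|x|)e^{-mt}$. Since $e^{-\rho t_n}=o(\gamma_n^p)$, the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C2}]
Given $Y=y$, the acceptance probability equals $1+\gamma_n^2(q_n(y)-d)/12$, where $q_n(y)=\E|b(y+\sqrt{2\gamma_n}\,\upsilon)-b(y)|^2/(2\gamma_n)$. We have $0\le q_n\le d$ and $q_n\to|H|^2$ pointwise. Multiplying by $\dif\mu_n/\dif\pi=1+\gamma_n^2\psi_2+o(\gamma_n^2)$ gives
\[
1+\frac{\gamma_n^2}{12}\big(\pi(|H|^2)-d\big)+o(\gamma_n^2)\qquad\text{in }L^2(\pi).
\]
After normalization this is $1+o(\gamma_n^2)$.
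\end{proof}

\subsection{Proofs of Lemmas}\label{S43}

To pass to the limit $h\to0$, we realize all Brownian motions on one space by writing $B_r=\sqrt h\,\mathsf B_{r/h}$ and $B_r'=\sqrt h\,\mathsf B'_{r/h}$. Fix $u\in(0,1]$. As $H$ is continuous and bounded, dominated convergence gives
\begin{equation}\label{scale}
h^{-1/2}D_{uh}\to-\sqrt2\,H(x)\mathsf B'_u,\qquad H(Z_{uh})\to H(x)
\end{equation}
in $L^q(\PP_\pi)$ for every $q<\infty$. The same holds for $\bar D_{uh}$, with $\mathsf B$ in place of $\mathsf B'$. For $u<1$, the vector $\sqrt h\,\sigma_{uh}$ does not depend on $h$. We need one further lemma.

\begin{lemma}\label{Llim}
Let $Z$ be as in Lemma \ref{Ldom}, with $s/h$, $t/h$ and $\theta$ fixed. If $W_h\to W_0$ in $L^8(\PP_\pi)$ as $h\to0$, then
\[
\sup_{\|g\|\le1}\big|\E_\pi[W_hg(Z)]-\E_\pi[W_0g(x)]\big|\to0 .
\]
In particular, if $\E_xW_0=0$ for almost every $x$, then $\E_\pi[W_hg(Z)]=o(1)\|g\|$ uniformly in $g$.
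\end{lemma}

\begin{proof}
By Lemma \ref{Ldom}(ii), linearity and density, we may assume that $W_h=W_0=f(x)\mathbf 1_E$. Here $f\in C_c(\R^d)$, and $E$ is an event determined by $(\mathsf B,\mathsf B')$ on which these paths are uniformly bounded on $[0,1]$. For fixed paths in $E$, the map $x\mapsto Z$ has Jacobian matrix $I+O(h)$, so it is a diffeomorphism of $\R^d$. It tends to the identity uniformly on the support of $f$. Hence the image of $f\pi$ under this map has a Lebesgue density which is supported in a fixed compact set and converges uniformly to $f\pi$. The convergence is also uniform over $E$. Dividing by $\pi$ gives convergence in $L^2(\pi)$, and averaging over $E$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Ldef}]
For $g\in C_c^\infty$ let
\[
R_h=\pi(Q_hg)-\pi(g)=\langle r_h,g\rangle=\langle w_h,\A g\rangle .
\]
For quantities $\Phi_h,\Phi$ that are linear in $g$, we write $\Phi_h\simeq h^k\Phi$ if both
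\[
|\Phi_h|\le Cd^{p/2}h^k[g]\quad\text{for }h\le c_0/d,\qquad|\Phi_h-h^k\Phi|=o(h^k)[g]\quad\text{as }h\to0 .
\]
All $o(\cdot)$ terms are uniform in $g$. By \eqref{boch} and the density of $\A C_c^\infty$ in $L^2_0$, it suffices to prove
\begin{gather}
|R_h|\le Cd^{p/2}h^p\|g\|,\qquad R_h=o(h^p)\|g\|,\label{G1}\\
|\partial_hR_h|\le Cd^{p/2}h^p[g],\qquad R_h\simeq h^{p+1}\langle\psi_p,\A g\rangle.\label{G2}
\end{gather}
When Lemma \ref{Llim} is used under an integral over $s/h$, $t/h$ or $\theta$, the passage to the limit is justified by dominated convergence, with the bound given by Lemma \ref{Ldom}(ii).

\medskip
\emph{Step 1: the case $p=1$.} The bound in \eqref{G1} follows from \eqref{first}. Next insert \eqref{sigma} in \eqref{duh}, integrate against $\pi$, and put $s=uh$. By \eqref{scale}, the weights $h^{-1/2}\bar D_s$ and $D_s\cdot\sigma_s$ converge to variables that are centred given $x$. So Lemma \ref{Llim} and \eqref{grad} give $R_h=o(h)\|g\|$.

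For \eqref{G2}, let $\hat b(x)=b(x)+D_s$ and $Z=x+t\hat b(x)+\sqrt2B_t$, and put $\Phi(s,t)=\partial_t\E_\pi g(Z)$. By \eqref{Q},
\begin{equation}\label{square}
hR_h=\int_0^h\!\!\int_0^h\Phi(s,t)\,\dif s\,\dif t .
\end{equation}
Since $B$ is independent of $B'$, we have $\Phi(s,t)=\E_\pi[\Delta g(Z)+\hat b(x)\cdot\nabla g(Z)]$. Integrating by parts in $x$, with $\nabla\pi=b\pi$, we get
\begin{equation}\label{Phi}
\Phi(s,t)=-t\,\E_\pi\big[\nabla\hat b(x):\nabla^2g(Z)\big]+\E_\pi\big[D_s\cdot\nabla g(Z)\big].
\end{equation}
Let $s=uh$, $t=vh$ and $\alpha=\pi(H:\nabla^2g)$. We have $|\nabla\hat b|\le2\sqrt d$ and $\nabla\hat b(x)\to-H(x)$. So the first term of \eqref{Phi} is $\simeq hv\alpha$. In the second term, replacing $Z$ by $Z_t$ costs at most $Ct\|D_s\|_{16}^2\|\nabla^2g\|\le Cdh^2[g]$. Put
\[
a_s(x)=(\varphi_s*b)(x+sb(x))-(\varphi_s*b)(x),\qquad H_s=\int_0^s\varphi_r*H\,\dif r .
\]
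By the heat equation, $\E_xD_s=a_s-\dv H_s$. Using independence and integrating by parts in $x$ once more,
\[
\E_\pi\big[D_s\cdot\nabla g(Z_t)\big]=\E_\pi\big[(a_s+H_sb)(x)\cdot\nabla g(Z_t)+\big(H_s(I-tH)\big)(x):\nabla^2g(Z_t)\big].
\]
Here $|a_s+H_sb|\le2s|b|$ and $|H_s|\le s\sqrt d$. Moreover $a_s/s\to-Hb$ and $H_s/s\to H$ pointwise. So this expression is $\simeq hu\alpha$, and $\Phi(uh,vh)\simeq h(u+v)\alpha$. Now \eqref{square} gives $R_h\simeq h^2\alpha$ and $|\partial_h(hR_h)|\le C\sqrt d\,h^2[g]$. This proves \eqref{G2}.

\medskip
\emph{Step 2: splitting the kernel for $p=2$.} From now on $p=2$, so that $D_s=b(Z_s)-b(x)$. Let $M_t=2^{-1/2}\int_0^tD_s\cdot\dif B_s$. For $F\in C_c^1$, the martingale representation of $F(Z_h)$ has integrand $\sqrt2\,\E_x[\nabla F(Z_h)\mid B_s]$. Hence, by It\^o's isometry,
\begin{equation}\label{clark}
\E_x[M_hF(Z_h)]=\int_0^h\E_x[D_s\cdot\nabla F(Z_h)]\,\dif s .
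\end{equation}
It follows that $Q_h=K_h+S_h$, where
\begin{gather*}
K_hg=\E_x[(1+M_h)g(Z_h)],\qquad S_hg=\frac1h\int_0^h\E_x[T_{s,h}g]\,\dif s,\\
T_{s,h}g=g(Z_h+hD_s)-g(Z_h)-hD_s\cdot\nabla g(Z_h).
\end{gather*}
It\^o's formula gives
\begin{equation}\label{dK}
\partial_sK_sg=-K_s\A g-\E_x[M_sD_s\cdot\nabla g(Z_s)].
\end{equation}
By the Burkholder--Davis--Gundy inequality and \eqref{mom}, $\|M_s\|_{q,x}\le C_qs\sqrt{d(1+s|b(x)|^2)}$. Thus $\|M_sD_s\|_{8,x}\le Cds^{3/2}(1+s|b(x)|^2)$, and the argument leading to \eqref{duh} yields
\[
(K_h-P_h)g=-\int_0^h\E_x\big[M_sD_s\cdot\nabla P_{h-s}g(Z_s)\big]\dif s .
\]
For $s=uh$, the weight $h^{-3/2}M_sD_s$ converges in $L^8(\PP_\pi)$ to
\[
\sqrt2\,\Big(\int_0^uH(x)\mathsf B_v\cdot\dif\mathsf B_v\Big)H(x)\mathsf B_u .
\]
This is odd in $\mathsf B$, hence centred given $x$. By \eqref{grad} and Lemmas \ref{Ldom} and \ref{Llim}, for all $f\in L^2(\pi)$,
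\begin{equation}\label{K0}
|\pi(K_hf)-\pi(f)|\le Cdh^2\|f\|,\qquad\pi(K_hf)-\pi(f)=o(h^2)\|f\| .
\end{equation}

\medskip
\emph{Step 3: proof of \eqref{G1}.} We move both derivatives in the Taylor remainder $T_{s,h}g$ off $g$. Fix $x$ and $s=uh$ with $0<u<1$. Write $D=D_s$, $\zeta=\sqrt2B_h$ and $Z^\theta=Z_h+\theta hD$. Given $B_s-uB_h$, we have $\nabla_\zeta D=-uH(Z_s)$ and $\nabla_\zeta Z^\theta=I-\theta sH(Z_s)$. Gaussian integration by parts in $\zeta$ gives
\[
\E_x[D\cdot\nabla g(Z^\theta)]=\E_x\big[Ng(Z^\theta)+\theta s\,H(Z_s)D\cdot\nabla g(Z^\theta)\big],\quad N=\frac{D\cdot\zeta}{2h}+u\,\Delta U(Z_s).
\]
Insert this in $T_{s,h}g=h\int_0^1D\cdot(\nabla g(Z^\theta)-\nabla g(Z^0))\,\dif\theta$, and use $g(Z^\theta)-g(Z^0)=h\int_0^\theta D\cdot\nabla g(Z^{\theta'})\,\dif\theta'$. We obtain
\[
\E_x[T_{s,h}g]=h^2\int_0^1\E_x\big[\big((1-\theta)ND+\theta uH(Z_s)D\big)\cdot\nabla g(Z^\theta)\big]\dif\theta .
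\]
Now integrate by parts in $\sqrt2(B_h-B_s)$, with $B_s$ fixed. In the vector multiplying $\nabla g$, only $N$ depends on this variable, and its gradient is $D/(2h)$. Hence
\begin{equation}\label{TW}
\begin{gathered}
\E_x[T_{s,h}g]=h^2\int_0^1\E_x[Wg(Z^\theta)]\,\dif\theta,\\
W=\big((1-\theta)ND+\theta uH(Z_s)D\big)\cdot\sigma_s-(1-\theta)\frac{|D|^2}{2h}.
\end{gathered}
\end{equation}
The same integration by parts with $g=1$ shows that $\E_xW=0$.

To bound $N$ we use Meyer's inequality \cite[Proposition 1.5.8]{Nu}: for $\xi\sim N(0,I)$, a Lipschitz $C^1$ vector field $v$ and $1<q<\infty$,
\[
\|v(\xi)\cdot\xi-\dv v(\xi)\|_{L^q}\le C_q\big(\|v(\xi)\|_{L^q}+\|\nabla v(\xi)\|_{L^q}\big),
\]
with $C_q$ independent of $d$. Apply it, given $x$ and $B_s-uB_h$, to $\xi=\zeta/\sqrt{2h}$ and $v=D/\sqrt{2h}$. With \eqref{mom}, this gives $\|N\|_q\le C_q\sqrt d$. Since $\sigma_s$ is independent of $(x,B_s)$, both $D\cdot\sigma_s$ and $H(Z_s)D\cdot\sigma_s$ have $L^q$ norm at most $C_q\sqrt{d/(1-u)}$. Therefore
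\begin{equation}\label{Wb}
\|W\|_{16}\le Cd\,(1-u)^{-1/2},
\end{equation}
which is integrable in $u$. By \eqref{scale}, $W$ converges in $L^8(\PP_\pi)$ as $h\to0$, and its limit is again centred given $x$. Lemmas \ref{Ldom} and \ref{Llim} show that $|\pi(S_hg)|\le Cdh^2\|g\|$ and $\pi(S_hg)=o(h^2)\|g\|$. Together with \eqref{K0}, this proves \eqref{G1}.

\medskip
\emph{Step 4: the contribution of $S_h$ to \eqref{G2}.} Put
\[
\alpha_1=\pi(H^2:\nabla^2g),\qquad\alpha_2=\pi(|H|^2\A g),\qquad\alpha_3=\pi(\nabla g\cdot H^2b).
\]
The limit of $h^{-1}D_{uh}\otimes D_{uh}$ has conditional mean $2uH(x)^2$. So Taylor's formula and Lemmas \ref{Ldom} and \ref{Llim} give
\begin{equation}\label{Sh}
\pi(S_hg)=h\int_0^h\!\!\int_0^1(1-\theta)\,\E_\pi\big[\nabla^2g(Z_h+\theta hD_s):D_s\otimes D_s\big]\dif\theta\,\dif s\simeq h^3\,\frac{\alpha_1}2 .
\end{equation}
Let $g_x=\Delta g+b(x)\cdot\nabla g$, which belongs to $C_c^\infty$ for each $x$. We differentiate $\E_\pi T_{s,h}g$ in $h>s$ by It\^o's formula, with $s$ fixed. This gives
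\begin{align*}
\partial_h\big(h\,\pi(S_hg)\big)={}&\E_\pi[T_{h,h}g]+\int_0^h\E_\pi\big[D_s\cdot\big(\nabla g(Z_h+hD_s)-\nabla g(Z_h)\big)\big]\dif s\\
&+\int_0^h\E_\pi[T_{s,h}g_x]\,\dif s .
\end{align*}
By Taylor's formula and Lemma \ref{Ldom}(ii), the first two terms are bounded by $Cdh^3\|\nabla^2g\|$. In the third we apply \eqref{TW} to $g_x$. We have
\[
|g_x(Z^\theta)|\le|\A g(Z^\theta)|+|Z^\theta-x|\,|\nabla g(Z^\theta)|,\qquad\|Z^\theta-x\|_{16}\le C .
\]
So by \eqref{Wb} and Lemma \ref{Ldom}(ii), the third term is bounded by $Cdh^3[g]$. In view of \eqref{Sh},
\begin{equation}\label{dS}
|\partial_h\pi(S_hg)|\le Cdh^2[g].
\end{equation}

\medskip
\emph{Step 5: time reversal.} Let $J_h=\E_\pi[M_hD_h\cdot\nabla g(Z_h)]$. A direct estimate gives only $J_h=O(h^{3/2})$. We shall prove that
\begin{equation}\label{J}
J_h\simeq h^2\big(\tfrac32\alpha_1+\tfrac14\alpha_2\big).
\end{equation}
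Apply \eqref{clark} to $F(y)=(b(y)-b(x))\cdot\nabla g(y)$. This gives
\begin{equation}\label{J2}
J_h=\int_0^h\E_\pi\big[\nabla^2g(Z_h):D_h\otimes D_s\big]\dif s-\int_0^h\E_\pi\big[\nabla g(Z_h)\cdot H(Z_h)D_s\big]\dif s .
\end{equation}
As in \eqref{Sh}, the first integral is $\simeq h^2\alpha_1$.

For the second integral we view the path from its endpoint. Let $y\sim\pi$ be independent of $\zeta_t=\sqrt2B_t$. Comparing Gaussian densities shows that the law of $(x,Z_s,Z_h)$ under $\PP_\pi$ is the law of $(y+\zeta_h,y+\zeta_{h-s},y)$ weighted by $e^\Theta$, where
\[
\Theta=U(y)-U(y+\zeta_h)-\tfrac12b(y+\zeta_h)\cdot\zeta_h-\tfrac h4|b(y+\zeta_h)|^2 .
\]
Since $b$ is $1$-Lipschitz,
\[
\big|\Theta-\tfrac12b(y)\cdot\zeta_h\big|\le C\big(|\zeta_h|^2+h|b(y)|^2\big),\qquad\Theta\le\tfrac12b(y)\cdot\zeta_h+|\zeta_h|^2 .
\]
Hence $\|\Theta\|_{16}\le C\sqrt{hd}$, and \eqref{subg} gives $\E e^{8\Theta}\le\E e^{16|\zeta_h|^2}\le C$. From $|e^\Theta-1-\Theta|\le\Theta^2(1+e^\Theta)$ we deduce that $\|e^\Theta-1-\frac12b(y)\cdot\zeta_h\|_4\le Chd$. In the new variables, $-D_s=b(y+\zeta_h)-b(y+\zeta_{h-s})$. By H\"older's inequality, and because $\zeta$ is a martingale,
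\begin{equation}\label{rev}
\Big|-\E_\pi\big[\nabla g(Z_h)\cdot H(Z_h)D_s\big]-(I_h-I_{h-s})\Big|\le C(hd)^{3/2}\|\nabla g\|,
\end{equation}
where
\[
I_t=\E\Big[\big(1+\tfrac12b(y)\cdot\zeta_t\big)\,\nabla g(y)\cdot H(y)\big(b(y+\zeta_t)-b(y)\big)\Big].
\]
The factor $(hd)^{3/2}$ is at most $hd$, and it is $o(h)$.

\medskip
\emph{Step 6: symmetrization.} Let $\Gamma=\pi\nabla g$, and for $z\in\R^d$ put
\[
v_z(y)=b(y+z)-b(y),\qquad\ell(z)=\int\Gamma(y)\cdot H(y)v_z(y)\,\dif y .
\]
A translation gives $\ell(-z)=-\int\Gamma(y+z)\cdot H(y+z)v_z(y)\,\dif y$. The matrix $\nabla v_z(y)=H(y)-H(y+z)$ is symmetric, so $(H(y)-H(y+z))v_z=\frac12\nabla|v_z|^2$. Therefore
\begin{equation}\label{sym}
\ell(z)+\ell(-z)=\frac12\int\Gamma\cdot\nabla|v_z|^2\,\dif y-\int\big(\Gamma(y+z)-\Gamma(y)\big)\cdot H(y+z)v_z(y)\,\dif y .
\end{equation}
In the first term we integrate by parts and use $\dv\Gamma=-\pi\A g$. In the second we write the increment of $\Gamma$ as an integral along the segment, and translate. Taking $z=\zeta_t$, whose law is symmetric, we arrive at
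\begin{align*}
I_t={}&\tfrac14\E\big[|v_{\zeta_t}(y)|^2\A g(y)\big]+\tfrac12\E\big[(b(y)\cdot\zeta_t)\,\nabla g(y)\cdot H(y)v_{\zeta_t}(y)\big]\\
&-\tfrac12\int_0^1\E\Big[\big(\nabla^2g(y)\zeta_t+(b(y)\cdot\zeta_t)\nabla g(y)\big)\cdot H\big(y+(1-\theta)\zeta_t\big)\,v_{\zeta_t}(y-\theta\zeta_t)\Big]\dif\theta .
\end{align*}
Now $g$ is evaluated only at $y$. Take the expectation over $\zeta_t$ first. Since $|v_z|\le|z|$, the coefficients of $\A g(y)$, $\nabla g(y)$ and $\nabla^2g(y)$ are bounded by $Ct(d+\sqrt d\,|b(y)|)$. After division by $t$ they converge pointwise, because $v_z(y-\theta z)=-H(y)z+o(|z|)$ and $H$ is continuous. They therefore converge in $L^2(\pi)$, and
\[
I_t\simeq t\big(\tfrac12\alpha_2-\alpha_3+\alpha_1+\alpha_3\big)=t\big(\alpha_1+\tfrac12\alpha_2\big).
\]
Thus $\int_0^h(I_h-I_{h-s})\,\dif s\simeq h^2(\frac12\alpha_1+\frac14\alpha_2)$. With \eqref{J2} and \eqref{rev}, this proves \eqref{J}.

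\medskip
\emph{Step 7: proof of \eqref{G2}.} Apply \eqref{K0} to $f=\A g$, which has mean zero. Then \eqref{dK} and \eqref{J} give
\[
\partial_h\pi(K_hg)=-\pi(K_h\A g)-J_h\simeq-h^2\big(\tfrac32\alpha_1+\tfrac14\alpha_2\big).
\]
Together with \eqref{dS}, this bounds $\partial_hR_h$. Integrating in $h$ and adding \eqref{Sh}, we see that the terms in $\alpha_1$ cancel:
\[
R_h\simeq h^3\Big(-\frac{\alpha_1}2-\frac{\alpha_2}{12}+\frac{\alpha_1}2\Big)=h^3\langle\psi_2,\A g\rangle .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lfin}]
If $\gamma_1\le c_0/d$, the claim follows from \eqref{point} and the boundedness of each $Q_{\gamma_k}$ on $L^2(\pi)$.

Suppose instead that $\nabla^2U\succeq mI$. Normalize $\min U=0$, so that $|b|^2\ge2mU$. Let $h\le c_0/d$ and $0<a\le\frac12$. The first inequality of \eqref{exps} and H\"older's inequality with exponents $\frac32$ and $3$ give
\[
Q_he^{aU}\le2\exp\big(aU-(a-\tfrac32a^2-Cah)h|b|^2\big)\le2e^{aU-ah|b|^2/8}\le2e^{a(1-mh/4)U}.
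\]
Choose $n_0$ with $\gamma_{n_0}\le c_0/d$. The norm of the $n_0$-th iterate is bounded by an affine function of the norms of finitely many Gaussian vectors. As $U$ grows at most quadratically, $\mu_{n_0}(e^{aU})<\infty$ for some $a>0$. Since $\prod_{k>n_0}(1-m\gamma_k/4)=0$, iterating the last display shows that $\mu_n(e^{U/2})<\infty$ for all large $n$. For these $n$, integrating \eqref{point} against $\mu_n$ gives $\dif_\pi(\mu_{n+1},\pi)<\infty$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} J. M. Altschuler and S. Chewi, Shifted composition III: local error framework for KL divergence, arXiv:2412.17997.

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{CCLZ} F. Chen, S. Chewi, J. Lu and M. S. Zhang, Sharp dimensional analysis of midpoint methods for Langevin sampling, arXiv:2610.06308.

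\bibitem{HBE} Y. He, K. Balasubramanian and M. A. Erdogdu, On the ergodicity, bias and asymptotic normality of randomized midpoint sampling method, \emph{Adv. Neural Inf. Process. Syst.} 33 (2020).

\bibitem{KN} S. Kandasamy and D. Nagaraj, The Poisson midpoint method for Langevin dynamics: provably efficient discretization for diffusion models, arXiv:2405.17068.

\bibitem{LSS} R. Li, T. Shen and Z. Su, Convergence rate of randomized midpoint Langevin Monte Carlo, arXiv preprint, November 2025.

\bibitem{MST} J. C. Mattingly, A. M. Stuart and M. V. Tretyakov, Convergence of numerical time-averaging and stationary measures via Poisson equations, \emph{SIAM J. Numer. Anal.} 48 (2010).

\bibitem{Nu} D. Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{PP} G. Pag\`es and F. Panloup, Unadjusted Langevin algorithm with multiplicative noise: total variation and Wasserstein bounds, \emph{Ann. Appl. Probab.} 33 (2023).

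\bibitem{PW} F. Pedrotti and P. A. Whalley, Wasserstein mixing time of the unadjusted Langevin algorithm, arXiv:2608.02430.

\bibitem{Pe} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance, \emph{ESAIM Control Optim. Calc. Var.} 24 (2018).

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics II}, Academic Press, 1975.

\bibitem{SL} R. Shen and Y. T. Lee, The randomized midpoint method for log-concave sampling, \emph{Adv. Neural Inf. Process. Syst.} 32 (2019).

\bibitem{SN} R. Srinivasan and D. Nagaraj, Poisson midpoint method for log concave sampling: beyond the strong error lower bounds, arXiv:2506.07614.

\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, \emph{Stochastic Anal. Appl.} 8 (1990).

\bibitem{Vi} G. Vilmart, Postprocessed integrators for the high order integration of ergodic SDEs, \emph{SIAM J. Sci. Comput.} 37 (2015).

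\bibitem{WY} X. Wang and B. Yang, When Langevin Monte Carlo meets randomization: new sampling algorithms with non-asymptotic error bounds beyond log-concavity and gradient Lipschitzness, arXiv:2509.25630.

\bibitem{XZ} Y. Xin and Z. Zhang, Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling, arXiv:2609.40193.

\bibitem{YKD} L. Yu, A. Karagulyan and A. Dalalyan, Langevin Monte Carlo for strongly log-concave distributions: randomized midpoint revisited, \emph{International Conference on Learning Representations}, 2024.

\end{thebibliography}
\end{document}
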